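\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\bar Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{What Average Crossing Learns Under the Pac-Man Attack:\\ A Sharp One-Third Bound on the Bias and a Local Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Average Crossing (AC) algorithm of Chen et al.\ protects random walk (RW) learning from a ``Pac-Man'' node that silently terminates walks: a node duplicates a visiting RW when it has waited too long for a visit. We determine which objective the surviving RWs minimize. The results cover large networks of polynomial degree with boundedly many communities, however weakly connected, and in particular all dense networks. They hold for all active RWs at once, over any polynomial time horizon. The weight of a node in the learned objective is proportional to the square of the solution of an explicit nonlinear equation on the graph. If the largest mean lifetime of a single RW on $N$ nodes is $N^\beta$, these weights are within $(\beta-1)/(\beta+1)+o(1)\le 1/3+o(1)$ of the uniform target in total variation, and both bounds are sharp. They differ from the quasi-stationary weights previously proposed for AC, whose bias can be arbitrarily close to one. Finally, if each node divides its step size by the square of its own visit rate, every active RW approaches the optimum of the attack-free problem, with no additional communication.
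\end{abstract}

\section{Introduction}

In random walk (RW) learning, a model travels through a network and is updated by each node that it visits \cite{johansson,even}. The method needs little communication, but the loss of a walk destroys the model that it carries. Egger et al.\ \cite{egger} proposed to replace lost walks by decentralized duplication. Chen, Parag, Bhagat, Liu and El Rouayheb \cite{source} introduced the \emph{Pac-Man attack}, in which one node terminates visiting RWs at random, and answered it with the \textsc{Average Crossing} (AC) algorithm. Later work adds the creation of RWs from cached models \cite{cil}. The hybrid scheme of \cite{duc} uses AC, renamed \textsc{Duplicate-If-Late}, as its primary mechanism.

Keeping RWs alive is useful only if they learn the right model. Theorem~2 of \cite{source} states that under AC the nodes are weighted by the quasi-stationary distribution (QSD) of a single terminated walk. This would be a serious defect, because the QSD can concentrate on a small community that is well separated from the attacker. One Pac-Man could then erase the influence of 99\% of the data. However, the argument in \cite{source} gives each new RW the law of one walk conditioned to survive, and so does not account for where the duplications occur. To our knowledge, no other analysis of the objective learned by AC is available.

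We analyze the interacting system itself, on networks with boundedly many communities, and find that AC does much better than the QSD suggests. Our contributions are as follows.

\noindent\textit{(i) The learned objective}: The density of RWs is proportional to the solution $h$ of $h=Qh+e^{-h}$, where $Q$ is the transition matrix of a terminated walk (Theorem~\ref{thm:pop}). The history of \emph{every} active model samples the nodes in proportion to $h^2$ (Theorem~\ref{thm:main}).

\noindent\textit{(ii) A sharp bound on the bias}: The function $h$ depends only logarithmically on the time needed to reach the Pac-Man. As a result, the weights of any two benign nodes differ by a factor of at most $4+o(1)$, and the total variation bias is at most $1/3+o(1)$ (Corollary~\ref{cor:bias}). Two cliques joined by an edge attain these constants, and they show that the QSD does not describe AC (Proposition~\ref{pro:two}).

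\noindent\textit{(iii) Convergence to the true optimum}: Each node can measure its own value of $h$ by counting visits. Rescaling its step size accordingly removes the bias (Theorem~\ref{thm:sgd}). Routing, duplication and messages are unchanged.

The idea that an ancestral line is distributed as population density times reproductive value, and hence as the squared density under symmetric migration, comes from population genetics. See Hallatschek and Nelson \cite{hn}, and \cite{chmt,eklrt} for rigorous descriptions of ancestral lines in infinite-population limits. Those limit theorems do not apply here. AC is regulated by waiting times, it has fewer RWs than nodes, and a community may renew its entire population many times between two immigrants. Our proof combines a coupling that exchanges two RWs without affecting the rest of the system, an $L^1$ bound on slow eigenfunctions, and an induction over the time scales of the network.

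\section{Problem Formulation}

\subsection{Graph and Random Walks}

The network is an undirected graph on $\cV=[N]$. Node $1$ is the Pac-Man, and $\cB=\cV\setminus\{1\}$ is the set of benign nodes. The target distribution $\pi$ is uniform. RWs move independently according to a symmetric stochastic matrix $P$ supported on the edges and on self-loops. Put $\theta_u=1-P_{uu}$. We let $N\to\infty$ with constants $K\ge2$ and $\kappa\in(0,1/2)$ fixed.

\begin{assumption}[Network]\label{as:net}
\mbox{}
\begin{enumerate}
\item[(a)] The subgraph on $\cB$ is connected, and $P_{uv}\ge 1/(K\max\{\deg u,\deg v\})$ on every edge.
\item[(b)] $P_{uv}\le N^{-\kappa}$ for $u\ne v$, $\theta_u\ge1/K$ for all $u$, and all eigenvalues of $P$ are at least $-1+1/K$.
\item[(c)] For some integer $s=N^{o(1)}$, we have $P^s_{uv}\le K/N$ for all $u,v$.
\end{enumerate}
\end{assumption}

Condition (c) says that a RW quickly spreads over a constant fraction of the network. It does not restrict the bottlenecks between such fractions. When $\cB$ is connected, the lazy Metropolis matrix, $P_{uv}=1/(2\max\{\deg u,\deg v\})$ on edges, satisfies Assumption~\ref{as:net} with $s=O(\ln N)$ in both of the following cases.
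\begin{itemize}
\item \emph{Every graph of minimum degree at least $cN$.} Decomposing a path at its last move gives $P^s_{uv}\le(1-c/2)^s+1/(c^2N)$.
\item \emph{Boundedly many expanders of linear size, joined by arbitrary edges, with all degrees of order $N^{a}$ for some $a>0$.} The Poincar\'e inequalities of the expanders give $\|Pf\|_2^2\le\langle f,Pf\rangle\le(1-c)\|f\|_2^2+C\|f\|_1^2/N$. Iteration and Cauchy--Schwarz yield (c).
\end{itemize}

\subsection{Threat Model}

In each time slot, every RW that lands on node $1$ is terminated with a fixed probability $\zeta\in(0,1]$. A RW that is spared is processed normally. Put $\chi(1)=1-\zeta$ and $\chi=1$ on $\cB$. A single RW then moves on $\cS=\{u:\chi(u)>0\}$ according to the substochastic matrix $Q_{uv}=P_{uv}\chi(v)$. Its largest mean lifetime, counted in visits to benign nodes, defines an exponent $\beta$:
\begin{equation}
T_\star=\max_{u\in\cS}\sum_{t\ge0}Q^t\one_\cB(u)=N^\beta .
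\end{equation}

\subsection{RW-based Stochastic Gradient Descent}

Node $u$ holds a $\mu$-strongly convex and $L$-smooth function $f_u$. The goal is to find the minimizer $\bx^\star$ of $\sum_u\pi_uf_u$. A RW at node $u$ at time $t$ updates its model by
\begin{equation}\label{eq:sgd}
\bx\leftarrow\bx-\eta\,a_u(t)\nabla f_u(\bx).
\end{equation}
\emph{Plain} RW-SGD has $a_u(t)=1$. All initial RWs carry the same model $\bx_0$.

\subsection{Form of the Guarantees}

We study the system up to a horizon $T\le N^{D_0}$, where $D_0$ is any fixed constant. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every fixed $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The statement ``$Y=o(b)$ w.o.p.'' means that $|Y|\le\delta b$ w.o.p.\ for every fixed $\delta>0$. All estimates are uniform in nodes, times and test functions.

\section{Average Crossing and a Local Correction}

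We use AC as defined in \cite{source}. Time $0$ counts as a visit to every node. In slot $t\ge1$, all RWs move and the Pac-Man acts. Suppose that a benign node $u$ is visited at time $t$ and was not visited during $[t-A_u,t-1]$. Then, with probability $q$, it \emph{forks}: it copies one of the visiting RWs, chosen uniformly, together with its model.

Let $\cZ_t$ be the set of active RWs after these operations, $Z_t=|\cZ_t|$, and $X_j(t)$ the position of RW $j$.

\begin{assumption}[Parameters]\label{as:par}
The probability $q\in(0,1]$ is fixed. The thresholds satisfy $A_u=(1+o(1))A/\theta_u$, where $N^\kappa\le A\le N^{1-\kappa}$. With
\[
\bZ=\frac{N\ln N}{A},
\]
the system starts from $z_0=\lceil2\bZ\rceil$ RWs at independent uniform nodes. Those placed on node $1$ are subject to termination.
\end{assumption}

The factor $1/\theta_u$ is known locally and discounts self-loops. For the Metropolis walk on a regular graph, it gives one common threshold. Assumptions~\ref{as:net} and~\ref{as:par} are in force throughout.

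\begin{definition}[Ancestral path]
For $j\in\cZ_t$, the ancestral path $Y_j(0),\dots,Y_j(t)$ follows $j$ back to its birth, then follows its parent, and so on. It lists the nodes that have held the model carried by $j$.
\end{definition}

\begin{definition}[Corrected RW-SGD]
Let $c_u(t)$ be the average number of RWs held by node $u$ in slots $0,\dots,t$. Corrected RW-SGD is \eqref{eq:sgd} with
\begin{equation}\label{eq:corr}
a_u(t)=\Big(\frac{\ln N}{A\,c_u(t)}\Big)^2,\quad\text{clipped to }[1/4,1].
\end{equation}
\end{definition}

\section{Fundamental Analysis}

\subsection{Population Profile}

If node $u$ holds $h(u)/A$ RWs on average, it stays unvisited for $A_u$ slots with probability about $e^{-h(u)}$. Balancing forks against movement and termination suggests the equation
\begin{equation}\label{eq:h}
h=Qh+\one_\cB\,e^{-h}\quad\text{on }\cS.
\end{equation}

\begin{proposition}\label{pro:h}
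Equation \eqref{eq:h} has a unique solution. It satisfies $h=\Theta(\ln N)$ on $\cS$, and
\[
(1-o(1))\ln N\le h(u)\le\ln T_\star+1\le2\ln N+O(1)\qquad(u\in\cB).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:pre}. \end{proof}

\begin{theorem}[Population]\label{thm:pop}
W.o.p., $(1-o(1))\bZ\le Z_t\le5\bZ$ for all $t\le T$. For every deterministic $\psi:\cS\to[0,1]$, w.o.p.
\begin{equation}\label{eq:lln}
\sum_{j\in\cZ_t}\psi(X_j(t))=\frac1A\sum_{u\in\cS}\chi(u)h(u)\psi(u)+o(\bZ)\qquad(N^3\le t\le T).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:pop}. \end{proof}

\subsection{The Sampled Distribution}

The models do not sample the nodes in proportion to the population. Define the probability distribution
\begin{equation}\label{eq:w}
w_u=\frac{\chi(u)h(u)^2}{\sum_{v\in\cS}\chi(v)h(v)^2}\quad(u\in\cS),\qquad w_u=0\quad(u\notin\cS).
\end{equation}
It does not depend on $A$ or $q$.

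\begin{theorem}[What AC samples]\label{thm:main}
For every deterministic $g:\cV\to[-1,1]$, the following holds w.o.p. For all $t\le T$, all $j\in\cZ_t$, and all intervals $I\subseteq[0,t]$ of $N^5$ slots,
\[
\frac1{|I|}\sum_{\tau\in I}g(Y_j(\tau))=\sum_uw_ug(u)+o(1).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{cor}[One-third bound]\label{cor:bias}
We have $1-o(1)\le\beta\le2+o(1)$ and
\[
\max_{u,v\in\cB}\frac{w_u}{w_v}\le\beta^2+o(1)\le4+o(1),\qquad
\|w-\pi\|_{\TV}\le\frac{\beta-1}{\beta+1}+o(1)\le\frac13+o(1).
\]
In particular, AC is asymptotically unbiased whenever $T_\star=N^{1+o(1)}$.
\end{cor}
\begin{proof}
Proposition~\ref{pro:h} gives the range of $\beta$, the ratio bound, and $w_1=O(1/N)$. A set of $\pi$-mass $p$ therefore has $w$-mass at most $p\beta^2/(p\beta^2+1-p)+o(1)$. For $\beta\ge1$, the excess over $p$ is largest at $p=1/(\beta+1)$, where it equals $(\beta-1)/(\beta+1)$.
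\end{proof}

\subsection{Convergence}

Let $\bx_w$ be the minimizer of $\sum_uw_uf_u$. Let $\bx_t^{(j)}$ be the model of $j\in\cZ_t$ after the updates at $Y_j(0),\dots,Y_j(t-1)$.

\begin{theorem}[What AC learns]\label{thm:sgd}
Let $0<\eta\le N^{-6}/L$. Put $\bx^\circ=\bx_w$ for plain RW-SGD and $\bx^\circ=\bx^\star$ for corrected RW-SGD, and let $\sigma=\max_u\|\nabla f_u(\bx^\circ)\|$. Then w.o.p., for all $t\le T$ and all $j\in\cZ_t$,
\[
\|\bx_t^{(j)}-\bx^\circ\|\le e^{-\eta\mu t/4}\|\bx_0-\bx^\circ\|+o(\sigma/\mu).
\]
The error term is uniform in the functions $f_u$ and in the dimension.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sgd}. \end{proof}

Ordinary importance weighting would divide by the visit rate. The square in \eqref{eq:corr} is needed because a node with more RWs is visited more often, and each RW there is also more likely to be an ancestor of the future population.

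\section{A Two-Community Example}

Let $\zeta=1$, and fix $p\in(0,1)$ and $b\in[1,2]$. Split $\cV$ into two cliques $\cV_1\ni1$ and $\cV_2$ with $|\cV_2|=\lfloor pN\rfloor$. Join them by a matching of $M\ge1$ edges that avoids node $1$, where $M=N^{2-b+o(1)}$ and $M=o(N)$. Use the Metropolis matrix, $P_{uv}=1/\max\{\deg u,\deg v\}$ on edges, and a common threshold $A$.

\begin{proposition}[Sharpness]\label{pro:two}
This network satisfies Assumption~\ref{as:net}, and $\beta=b+o(1)$. If $\nu$ is the QSD, that is, the normalized leading left eigenvector of $Q$, then
\[
w(\cV_2)=\frac{pb^2}{pb^2+1-p}+o(1),\qquad\nu(\cV_2)=1-o(1).
\]
Taking $p=1/(b+1)$ shows that Corollary~\ref{cor:bias} is sharp for every $\beta\in[1,2]$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

For example, take $p=0.01$, a single connecting edge, and $f_u(x)=(x-\one_{\cV_2}(u))^2/2$. As $N\to\infty$, the true optimum tends to $0.01$ and the QSD-weighted optimum tends to $1$. By Theorem~\ref{thm:sgd}, plain RW-SGD learns $4/103\approx0.039$, and corrected RW-SGD learns $0.01$. Theorem~2 of \cite{source} is phrased for $t\to\infty$ on the event of survival. The example shows that its formula fails to describe AC on any polynomial horizon that is long enough for training to converge.

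\section{Conclusion}

AC responds exponentially to a shortage of RWs. This compresses polynomial differences in exposure to the Pac-Man into a factor of at most four in the learned weights, and a local step-size rule removes that factor. The analysis assumes a uniform target and an initial population of the equilibrium order. It does not cover bounded-degree graphs such as rings. The window $N^5$ and the step size $N^{-6}/L$ were chosen for simplicity and are not optimized.

\appendices

\section{Preliminaries and Proof of Proposition~\ref{pro:h}}\label{app:pre}

\subsection{Notation and Basic Estimates}

Constants $c,C>0$ may change from line to line. Set
\[
\eps=\kappa/20,\qquad\ell=2\lceil5KA\rceil,\qquad\ell'=\ell\lceil\ln N\rceil .
\]
For large $N$ we have $A_u+s\le\ell/8$, $\ell'\le N^{1-\kappa+o(1)}$ and $N^\kappa\le\bZ\le N/6$.

Let $\cF_t$ be the history up to time $t$. Since $Z_t\le z_0+Nt$, all random variables below are polynomially bounded. We may therefore discard events of negligible probability inside expectations. By Markov's inequality, we may w.o.p.\ do the same inside conditional expectations.

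A RW \emph{enters} $x$ when it moves to $x$ from another node. By Assumption~\ref{as:net}(b,c), from any starting point,
\begin{equation}\label{eq:enter}
\Pr(\text{the RW enters $x$ within $k$ steps})\le sN^{-\kappa}+kK/N.
\end{equation}
For $k\le4\ell'$, this is at most $N^{-\kappa+o(1)}$.

The matrix $Q$ is self-adjoint for the norm $\|f\|_\chi^2=N^{-1}\sum\chi f^2$. It is similar to $\chi^{1/2}P\chi^{1/2}$, so its spectrum lies in $[-1+1/K,1)$. For $k\ge s$ we have $Q^k_{uv}\le K\chi(v)/N$, and hence $\|Q^sf\|_\infty\le\sqrt K\|f\|_\chi$. Applying the spectral theorem to $Q^{i-s}(I-Q^k)$ when $i\ge\ell'$, and the trivial bound otherwise, gives
\begin{equation}\label{eq:smooth}
\|Q^{i+k}f-Q^if\|_\infty\le\frac{C\ell'}{i+\ell'}\|f\|_\infty\qquad(i\ge0,\ 0\le k\le4\ell').
\end{equation}

We also use Freedman's inequality \cite{freedman}. If a martingale starts at $0$ and has increments bounded by $b$, then the probability that it reaches absolute value $a$ while the sum of its conditional variances is at most $v$ is at most $2\exp(-a^2/(2v+2ab))$.

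\subsection{Proof of Proposition~\ref{pro:h}}

Equation \eqref{eq:h} is the critical point equation of the strictly convex, coercive function $\frac12\sum\chi h(I-Q)h+\sum_\cB e^{-h}$. It therefore has exactly one solution. Suppose that $(I-Q)h_-\le\one_\cB e^{-h_-}$ and $(I-Q)h_+\ge\one_\cB e^{-h_+}$. Then $(h_--h_+)_+\le Q(h_--h_+)_+$. Since $Q^t\to0$, it follows that $h_-\le h_+$.

For the upper bound, take $h_+=\ln T_\star+T_\star^{-1}\sum_{t\ge0}Q^t\one_\cB$. Then $(I-Q)h_+\ge\one_\cB/T_\star\ge\one_\cB e^{-h_+}$, so $h\le\ln T_\star+1$ on $\cS$.

The estimate $T_\star=O(N^2)$ is the usual hitting time bound for Metropolis walks \cite{nosy}. The degrees along a shortest path sum to at most $3N$, so effective resistances for the conductances $P_{uv}$ are at most $6KN$. By the commute time identity, mean hitting times are at most $6KN^2$. A RW is terminated after $1/\zeta$ visits to node $1$ on average.

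For the lower bound, let $k=\lfloor N/\ln N\rfloor$ and $\psi=k^{-1}\sum_{t<k}Q^t\one_\cB$. Then $\psi\le1$ and $(I-Q)\psi\le\one_\cB/k$. By \eqref{eq:enter}, $\psi=1-o(1)$ on $\cB$. The function $h_-=\psi\ln(k/\ln k)$ satisfies $(I-Q)h_-\le\one_\cB(\ln k)/k\le\one_\cB e^{-h_-}$, so $h\ge h_-$. Finally, if $\zeta<1$, then $h(1)=Qh(1)\ge\theta_1\min_\cB h$. \qed

We record the consequence
\begin{equation}\label{eq:harm}
0\le h-Qh\le N^{-1+o(1)}.
\end{equation}

\section{Proof of Theorem~\ref{thm:pop}}\label{app:pop}

\subsection{Unvisited Nodes}

Fix a time $t$ and call the RWs in $\cZ_t$ the \emph{originals}. Forks do not affect their motion, so given $\cF_t$ they are independent $Q$-walks. Their rescaled mean density at time $\tau\ge t$ is
\[
\lambda^t_\tau(x)=\frac A{\chi(x)}\sum_{j\in\cZ_t}Q^{\tau-t}_{X_j(t),x},\qquad\text{and}\qquad\lambda^t_{\tau+1}=Q\lambda^t_\tau .
\]

\begin{definition}
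Time $t$ is \emph{regular} if $Z_t\le6\bZ$ and $\lambda^t_\tau\ge(1-\eps)\ln N$ on $\cB$ for all $\tau\in[t+s,t+4\ell']$. A benign node $x$ is \emph{late} at time $\tau$ if at least $(1-\eps)A_x$ slots have passed since its last visit. A \emph{grid time} is a multiple of $\lfloor\eps A/2\rfloor$.
\end{definition}

If $x$ is unvisited during an interval of length $A_x$, then it is late at each of the last $\lfloor\eps A/2\rfloor$ times of that interval. One of these is a grid time.

\begin{lemma}\label{lem:vac}
Let $t$ be regular and $p$ fixed. Let $x_1,\dots,x_p$ be distinct benign nodes, and let $I_1,\dots,I_p\subseteq[t+s,t+4\ell']$ be intervals of length at most $\ell$. Given $\cF_t$, the probability that no original visits $x_i$ during $I_i$ for any $i$ is
\[
\exp\Big(-\sum_{i=1}^p\frac{\theta_{x_i}}A\sum_{\tau\in I_i}\lambda^t_\tau(x_i)+o(\ln N)\Big).
\]
This remains true if up to two given originals are ignored.
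\end{lemma}
\begin{proof}
Each original makes such a visit with probability at most $p\ell K/N=o(1)$. The required probability is thus $\exp(-(1+o(1))m)$, where $m$ is the expected number of originals that make one. Ignoring two originals changes $m$ by $o(1)$.

Count each original at its last such visit. Suppose that a RW is at $x_i$ at a time $\tau\in I_i$ other than the last time of $I_i$. By \eqref{eq:enter}, it makes no further visit with probability $\theta_{x_i}+o(1)$. The expected number of originals at $x_i$ at time $\tau$ is $\lambda^t_\tau(x_i)/A\le6K\ln N/A$. Summing over $i$ and $\tau$ proves the claim, since the last times of the intervals contribute $o(1)$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $t$ be regular, and condition on $\cF_t$.
\begin{enumerate}
\item[(a)] For $\tau\in[t+\ell/2,t+4\ell']$, a given node is late at time $\tau$ with probability at most $N^{-1+3\eps}$. This holds even if only visits by originals are counted and two given originals are ignored.
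\item[(b)] W.o.p., at most $N^{4\eps}$ nodes are late at each such $\tau$, and at most $N^{5\eps}$ forks occur in $(t+\ell,t+4\ell']$.
\end{enumerate}
If $t=0$, both time ranges may be replaced by $[0,4\ell']$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vac}, $p$ given nodes are all late with probability at most $N^{-p(1-\eps)^2+o(1)}\le N^{-p(1-3\eps)}$. This proves (a). It also bounds the $p$-th factorial moment of the number of late nodes by $N^{3\eps p}$. As $p$ is arbitrary, that number is at most $N^{4\eps}$ w.o.p.

Charge each fork to its node and to the last grid time before it. The node is late at that time, and distinct forks receive distinct charges. There are $O(\ln N)$ grid times, so (b) follows. For $t=0$, we may drop the times before $s$ from any interval, which changes the exponent in Lemma~\ref{lem:vac} by $o(\ln N)$.
\end{proof}

\subsection{A Comparison Argument}

Fix $\delta\in(0,\eps/2)$ and put $\delta'=\delta/7$. Define random functions on $\cS$ by $U_0=z_0A/N$ and
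\[
U_{t+1}=QU_t+b_{\lfloor t/\ell\rfloor},\qquad
b_n(x)=\frac A\ell\,\E\big[\text{number of forks at $x$ in }((n+1)\ell,(n+2)\ell]\,\big|\,\cF_{n\ell}\big].
\]
Call $n$ \emph{good} if
\begin{enumerate}
\item[(G1)] $Z_{n\ell}\le6\bZ$ and $\|\lambda^{n\ell}_{n\ell+s}-Q^sU_{n\ell}\|_\infty\le\delta'\ln N$;
\item[(G2)] given $\cF_{n\ell}$, more than $N^{5\eps}$ forks occur in $(n\ell,(n+2)\ell]$ with probability at most $N^{-10}$.
\end{enumerate}

\begin{lemma}\label{lem:comp}
Suppose that $0,\dots,n$ are good. Then the times $0,\ell,\dots,n\ell$ are regular, $b_0,\dots,b_n\le CN^{-1+3\eps}$, and
\begin{equation}\label{eq:barrier}
(1-\delta)h\le U_t\le(1+\delta)h+Q^tU_0\qquad(t\le(n+1)\ell).
\end{equation}
\end{lemma}
\begin{proof}
Since $U_0=(2+o(1))\ln N$, the bounds \eqref{eq:barrier} hold at $t=0$. Wherever they hold, $U_t\le4.5\ln N$. We proceed by induction on $n$.

\emph{Slow variation.} Expand $U_t$ in terms of $U_0$ and the sources $b_m$. As long as the sources involved are at most $CN^{-1+3\eps}$, we have
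\begin{equation}\label{eq:slow}
Q^kU_t(x)=U_t(x)+o(\ln N),\qquad U_{t+k}(x)=U_t(x)+o(\ln N)\qquad(x\in\cB,\ k\le4\ell').
\end{equation}
Indeed, a RW from $x$ is terminated during $(t,t+k]$ with probability at most $sN^{-\kappa}+kK/N=o(1)$, which handles $U_0$. By \eqref{eq:smooth}, the sources contribute $O(\ell'N^{-1+3\eps}\ln N)=o(1)$.

By (G1) and the first part of \eqref{eq:slow},
\begin{equation}\label{eq:lamU}
|\lambda^{n\ell}_\tau(x)-U_{n\ell}(x)|\le(\delta'+o(1))\ln N\qquad(x\in\cB,\ n\ell+s\le\tau\le n\ell+4\ell').
\end{equation}
Hence $n\ell$ is regular. Charging forks to grid times and using Lemma~\ref{lem:few}(a) gives $b_n\le CN^{-1+3\eps}$.

\emph{The fork rate.} We claim that
\begin{equation}\label{eq:rate}
|\ln b_n(x)+U_{n\ell}(x)|\le2\delta'\ln N\qquad(x\in\cB).
\end{equation}
At most $C$ forks at $x$ fit into $\ell$ slots. Each of them requires the originals to avoid $x$ during one of $O(\ln N)$ fixed intervals of length $\lfloor(1-1/\ln N)A_x\rfloor$. Lemma~\ref{lem:vac} and \eqref{eq:lamU} now give the upper bound on $b_n(x)$.

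For the lower bound, choose consecutive intervals $I,I'$ of lengths $A_x+s$ and $A_x$ inside $((n+1)\ell,(n+2)\ell]$. Let $E$ be the event that the originals of time $n\ell$ avoid $x$ during $I$ but not during $I'$. Applying Lemma~\ref{lem:vac} to $I$ and to $I\cup I'$ gives
\[
\Pr(E\mid\cF_{n\ell})\ge\exp\big(-U_{n\ell}(x)-(\delta'+o(1))\ln N\big)\ge N^{-6}.
\]
Given the paths of the originals, each new RW is a fresh $Q$-walk. Consider the first $N^{5\eps}$ RWs born after $n\ell$. By \eqref{eq:enter} and Assumption~\ref{as:net}(c), with probability $1-o(1)$ none of them enters $x$ within $2\ell$ steps, and none stays in place for its first $s$ steps. Suppose that this happens, that $E$ occurs, and that no further RWs are born by time $(n+2)\ell$. Then no RW enters $x$ during $I$, so $x$ is unvisited during the last $A_x$ times of $I$. Its first visit in $I'$ is an opportunity to fork. By (G2), the expected number of opportunities is at least $\Pr(E\mid\cF_{n\ell})/2$. Each one produces a fork with probability $q$, which proves \eqref{eq:rate}.

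\emph{The barriers.} Let $n\ell\le t<(n+1)\ell$, and assume \eqref{eq:barrier} at time $t$. For $x\in\cB$, \eqref{eq:slow} and \eqref{eq:rate} give $|\ln b_n(x)+U_t(x)|\le\delta h(x)/2$. If $U_t(x)\le(1-\delta/2)h(x)$, then $b_n(x)\ge e^{-h(x)}$, and
\[
U_{t+1}(x)\ge(1-\delta)Qh(x)+e^{-h(x)}\ge(1-\delta)h(x).
\]
Otherwise the same lower bound follows from \eqref{eq:slow}. Similarly, if $U_t(x)\ge(1+\delta/2)h(x)$, then $b_n(x)\le e^{-h(x)}$, and the upper bound at time $t+1$ follows from \eqref{eq:h}. Otherwise it follows from \eqref{eq:slow}. At node $1$, both bounds persist because $b_n(1)=0$ and $h(1)=Qh(1)$.
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Fix $\psi:\cS\to[0,1]$ and $t\le(n+1)\ell$. W.o.p., if $0,\dots,n$ are good, then
\[
S:=\sum_{j\in\cZ_t}\psi(X_j(t))=\frac1A\sum_u\chi(u)U_t(u)\psi(u)+o(\bZ).
\]
\end{lemma}
\begin{proof}
Let $S'=\sum Q^{t-\tau}\psi(x)$, summed over the places and times $(x,\tau)$ of all births up to time $t$. The RWs in $\cZ_0$ count as births at time $0$. By self-adjointness,
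\begin{equation}\label{eq:duh}
\frac1A\sum_u\chi U_t\psi=\frac{z_0}N\sum_u\chi\,Q^t\psi+\frac1A\sum_{\tau<t}\sum_xb_{\lfloor\tau/\ell\rfloor}(x)Q^{t-\tau-1}\psi(x),
\end{equation}
and this is $O(\bZ)$ by \eqref{eq:barrier}.

We first compare $S'$ with \eqref{eq:duh}. The terms from time $0$ agree up to $o(\bZ)$ w.o.p., by Hoeffding's inequality. For $m\ge0$ with $(m+2)\ell\le t$, let $S_m$ be the sum of $Q^{t-m\ell}\psi(x)$ over the forks in $((m+1)\ell,(m+2)\ell]$. By \eqref{eq:smooth} and Lemma~\ref{lem:few}(b), the rest of $S'$ equals $\sum_mS_m$ and the rest of \eqref{eq:duh} equals $\sum_m\E[S_m\mid\cF_{m\ell}]$, each up to $O(N^{5\eps}\ln^2N)=o(\bZ)$.

Stop at the first index that is not good, and truncate each $S_m$ at $N^{5\eps}$ at negligible cost. The sums of $S_m-\E[S_m\mid\cF_{m\ell}]$ over even $m$ and over odd $m$ are martingales. On the event in question, their conditional variances sum to $O(N^{5\eps}\bZ)$. By Freedman's inequality, both sums are $o(\bZ)$ w.o.p.

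It remains to compare $S$ with $S'$. For $|a|\le1/2$, the process
\[
M_\tau=\prod_{j\in\cZ_\tau}\big(1+aQ^{t-\tau}\psi(X_j(\tau))\big)\Big/\prod_{\text{births }(x,\tau'),\ \tau'\le\tau}\big(1+aQ^{t-\tau'}\psi(x)\big)
\]
is a martingale of mean one. This is because the RWs move independently and the two factors of a new RW cancel at its birth. Moreover, $\ln M_t\ge a(S-S')-a^2S$. Markov's inequality with $a=\pm\bZ^{-1/2}$ gives $|S-S'|\le\bZ^{-1/2}S+\bZ^{1/2}\ln^2N$ w.o.p. Since $S'=O(\bZ)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
For $n=0$, (G1) holds w.o.p.\ by Hoeffding's inequality. It makes time $0$ regular, and Lemma~\ref{lem:few}(b) then gives (G2).

Suppose that $0,\dots,n$ are good. Apply Lemma~\ref{lem:conc} at time $(n+1)\ell$ to $\psi=1$ and to the functions $\psi(u)=NQ^s_{ux}/(K\chi(x))$, $x\in\cS$. This gives (G1) for $n+1$ w.o.p. Lemma~\ref{lem:few}(b) at time $n\ell$ and Markov's inequality give (G2) for $n+1$ w.o.p. By a union bound, all indices up to the horizon are good w.o.p.

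Mean lifetimes are $O(N^2)$ from every node, so $Q^tU_0=o(1)$ for $t\ge N^3$. Since $\delta$ is arbitrarily small, the theorem follows from \eqref{eq:barrier} and Lemma~\ref{lem:conc}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All times in Lemmas~\ref{lem:new} and \ref{lem:swap}--\ref{lem:forget} are at least $2N^3$. Put
\[
\omega(u)=\frac{Ah(u)}{\sum_v\chi(v)h(v)^2}=\Theta(1/\bZ).
\]
By \eqref{eq:lln}, for each bounded deterministic $\psi$, w.o.p.
\begin{equation}\label{eq:llnw}
\sum_{j\in\cZ_t}\omega(X_j(t))\psi(X_j(t))=\sum_uw_u\psi(u)+o(1).
\end{equation}
The main step is to show that a RW at a typical node $u$ has share $\omega(u)$ in the distant future of the population, however that future is valued.

\subsection{New Random Walks Are Rare}

\begin{lemma}\label{lem:new}
For each $t$, the following hold w.o.p., with expectations conditional on $\cF_t$.
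\begin{enumerate}
\item[(a)] $\lambda^t_\tau=(1+o(1))h$ on $\cS$ for $t+s\le\tau\le t+4\ell'$. Time $t$ is regular, and at most $N^{5\eps}$ forks occur in $(t,t+3\ell']$.
\item[(b)] Each $j\in\cZ_t$ has $o(1)$ expected descendants born in $(t,t+3\ell']$.
\item[(c)] For $\tau\in[t+\ell,t+2\ell]$, the expected number of RWs born after $t$ that are at a given node at time $\tau$ is at most $N^{6\eps-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The estimate for $\lambda^t_\tau$ follows from \eqref{eq:lln} with $\psi(u)=NQ^s_{ux}/(K\chi(x))$, together with \eqref{eq:harm}. Thus $t$ is regular, and so is $t-\ell$. Lemma~\ref{lem:few}(b) at time $t-\ell$ completes (a). It also shows that w.o.p.\ at most $N^{4\eps}$ nodes are late at each time in $[t,t+3\ell']$.

A RW is copied at time $\tau$ only if it enters a node that was late at both $\tau-1$ and $\tau-s$. Discarding the negligible event that a set of late nodes is too large, this has probability at most $N^{4\eps-\kappa}$ in each of the first $s$ steps after $t$ or after the birth of the RW. In each later step it has probability at most $KN^{4\eps-1}$. So every RW has at most $sN^{4\eps-\kappa}+3\ell'KN^{4\eps-1}=o(1)$ expected children. Summing over generations gives (b).

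In (c), the RWs born in $(t,\tau-s]$ contribute at most $KN^{5\eps-1}$. By Lemma~\ref{lem:few}(a) and $\sum_xQ^k_{xu}\le1$, those born later contribute at most $sN^{3\eps-1}$.
\end{proof}

\subsection{A Reference Chain and Its Slow Modes}

The stochastic matrix $R_{uv}=Q_{uv}h(v)/Qh(u)$ is reversible for the distribution $\varpi\propto\chi\,h\,Qh$. By \eqref{eq:harm},
\begin{equation}\label{eq:R}
\varpi_u=(1+o(1))w_u,\qquad R^m_{uv}=(1+o(1))Q^m_{uv}\frac{h(v)}{h(u)}\quad(m\le4\ell').
\end{equation}
In particular, $R^m_{uv}\le C\varpi_v$ for all $m\ge s$.

Let $\phi_0=1,\phi_1,\dots$ be orthonormal eigenfunctions of $R$ in $L^2(\varpi)$, with eigenvalues $1-\gamma_i$, where $0=\gamma_0\le\gamma_1\le\cdots$. Each edge within $\cS$ has $\varpi_uR_{uv}\ge c/N^2$, and any two nodes of $\cS$ are joined by a path of at most $N$ such edges. Cauchy--Schwarz along this path gives $\gamma_1\ge cN^{-3}$. The lower bound on the spectrum of $Q$, applied to $hf$, gives $\langle f,Rf\rangle_\varpi\ge-(1-\frac1{2K})\|f\|_\varpi^2$.

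Call $i$ \emph{slow} if $\ell\gamma_i\le(\ln N)^{-1/4}$, and let $0,\dots,k$ be the slow indices. Since $\sum_i(1-\gamma_i)^{2s}\phi_i(u)^2=R^{2s}_{uu}/\varpi_u\le C$, we have
\[
k\le C,\qquad\|\phi_i\|_\infty\le C\quad(i\le k).
\]

The next lemma lets us tolerate relative errors $o(1)$ in the flow of RWs, however small $\gamma_i$ is. Its proof uses level sets of a potential, as in the study of electrical flows \cite{km,srs}.

\begin{lemma}\label{lem:L1}
Let $R'$ be a stochastic matrix that is reversible for $\varpi$, with $R'_{uv}\le C_1\varpi_v$. Let $(X,X')$ have law $\varpi_uR'_{uv}$. Then for every $f$,
\[
\E|f(X)-f(X')|\le48C_1\|f-R'f\|_{L^1(\varpi)}.
\]
\end{lemma}
\begin{proof}
Write $D=\|f-R'f\|_{L^1(\varpi)}$. Say that a pair \emph{straddles} $a$ if $a$ lies weakly between its two values of $f$. Summing $\varpi(f-R'f)$ over $\{f>a\}$ and using reversibility gives $\E[f(X)-f(X');\,f(X)>a\ge f(X')]\le D$. The analogous bound holds for $\{f\ge a\}$. So the pairs that straddle $a$ contribute at most $4D$ to $\E|f(X)-f(X')|$.

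Choose at most $2C_1$ quantiles of $f(X)$ such that each open interval in their complement has probability at most $1/(2C_1)$. Let $\rho(u)$ be the distance from $f(u)$ to the nearest quantile. Given $X$, the pair straddles a quantile with probability at least $1/2$, and in that case $|f(X)-f(X')|\ge\rho(X)$. Hence $\E\rho(X)\le16C_1D$.

Pairs that straddle a quantile, or the midpoint of two consecutive quantiles, contribute at most $16C_1D$. In any other pair, both values have the same nearest quantile, so $|f(X)-f(X')|\le\rho(X)+\rho(X')$. These pairs contribute at most $32C_1D$.
\end{proof}

Apply the lemma to $R^\ell$, $R^s$ and $R^{s+1}$, and combine the last two bounds by the triangle inequality. For slow $i$ we obtain
\begin{equation}\label{eq:grad}
\sum_{u,v}\varpi_uR^\ell_{uv}|\phi_i(u)-\phi_i(v)|\le C\ell\gamma_i,\qquad
\sum_{u,v}Q_{uv}|\phi_i(u)-\phi_i(v)|\le CNs\gamma_i .
\end{equation}

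\subsection{Exchanging Two Random Walks}

The \emph{state} of the system consists of the number of RWs at each node and the last visit times of the benign nodes.

\begin{definition}[Valuation]
A valuation $r_t$ at time $t$ gives each $j\in\cZ_t$ a real value $r_t(j)$ that depends only on $X_j(t)$ and the state, with $\|r_t\|:=\sum_j|r_t(j)|\le1$ in every state. It is \emph{propagated} to a time $\tau\le t$ by
\[
r_\tau(j)=\E\Big[\sum_{j'}r_t(j')\,\Big|\,\cF_\tau\Big],
\]
where the sum is over the $j'\in\cZ_t$ whose ancestor at time $\tau$ is $j$.
\end{definition}

This is a signed version of the reproductive value of population genetics. The state is Markov and AC treats all RWs at a node alike, so $r_\tau$ is again a valuation. Propagation is linear and does not increase $\E\|\cdot\|$. All estimates below are uniform in the valuation.

Define
\[
d(u,v)=\|P^{\ell'}_{u,\cdot}-P^{\ell'}_{v,\cdot}\|_{\TV},\qquad\xi(u)=\sum_vP^\ell_{uv}d(u,v)+\one_{\{u=1\}}.
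\]
By Cauchy--Schwarz, $N^{-1}\sum_{u,v}P^\ell_{uv}d(u,v)^2\le\operatorname{tr}\big((I-P^\ell)P^{2\ell'}\big)$. Since $\ell$ is even and $\operatorname{tr}P^{2s}\le K$, this trace is at most $C\ell/\ell'$. Therefore
\begin{equation}\label{eq:xi}
\frac1N\sum_u\xi(u)\le C(\ln N)^{-1/2}.
\end{equation}

\begin{lemma}[Exchange]\label{lem:swap}
Let $t'=t+2\ell+\ell'$, and let $r_{t'}$ be a valuation with $|r_{t'}(j)|\le\alpha$ in every state. On an event of overwhelming probability that does not depend on the valuation, any $j,j'\in\cZ_t$ at nodes $u,u'$ satisfy
\begin{equation}\label{eq:swap}
|r_t(j)-r_t(j')|\le C\alpha\big(d(u,u')+\xi(u)+\xi(u')+o(1)\big).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:new}(b), $r_t(j)=\E[r_{t'}(j)\mid\cF_t]+o(\alpha)$, where a terminated RW has value $0$. The same holds for $j'$. As $\xi(1)\ge1$, we may assume $u,u'\in\cB$.

We couple two copies of the system, started from $\cF_t$. The other originals follow the same paths in both copies. The forking coin and the path of a possible new RW are attached to each pair of a node and a time, and are shared. The RWs $j,j'$ also follow the same paths in both copies until time $t+\ell$, when they are at nodes $y,y'$.

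From then on, couple the path of $j$ in the first copy with that of $j'$ in the second, so that they agree from time $t+\ell+\ell'$ onward except with probability $d(y,y')$. Independently, do the same for $j'$ in the first copy and $j$ in the second. We generate these paths with $P$; by \eqref{eq:enter}, they avoid node $1$ until $t'$ with probability $1-o(1)$. Note that $\E d(y,y')\le d(u,u')+\xi(u)+\xi(u')$.

Call a visit of one of these four paths during $(t+\ell,t+\ell+\ell']$ \emph{exposed} if it lies in an interval of length $A_x$ during which no other original visits its node $x$. The four paths are independent of the other originals. By Lemma~\ref{lem:few}(a), applied to $O(1)$ grid times per visit, some visit is exposed with probability $O(\ell'N^{-1+3\eps})=o(1)$.

Suppose that the paths meet as intended, avoid node $1$, and make no exposed visit. We show by induction on $\tau\le t'$ that the same forks occur in both copies. Let $x$ fork at time $\tau$ in one copy. Then no shared visit to $x$ occurs in $[\tau-A_x,\tau-1]$. Any unshared visit in this interval would be exposed, so $x$ is unvisited there in both copies. If the only visits to $x$ at time $\tau$ were unshared, they would be exposed too. So $x$ is visited at time $\tau$ in both copies, and it forks in both.

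Since no visit is exposed, each unshared visit to a node $x$ is matched or followed by a visit of another original within $A_x$ slots. Thus the last visit times also agree at time $t'$. The two states at $t'$ are therefore equal, and $j$ in the first copy is at the same node as $j'$ in the second. Their values agree, which proves \eqref{eq:swap}.
\end{proof}

For a valuation $r_t$ and a slow index $i$, put
\[
m^i_t=\sum_{j\in\cZ_t}r_t(j)\phi_i(X_j(t)).
\]
These numbers are always bounded by $C$.

\begin{lemma}[Shape of a valuation]\label{lem:shape}
Let $r_t$ be propagated from a time at least $t+2N$. Then w.o.p., every $j\in\cZ_t$, located at a node $u$, satisfies
\[
r_t(j)=\omega(u)\Big(\sum_{i=0}^km^i_t\phi_i(u)+O(\xi(u))+o(1)\Big).
\]
In particular, $|r_t(j)|\le C/\bZ$.
\end{lemma}
\begin{proof}
\emph{Step 1: a uniform bound.} In the setting of Lemma~\ref{lem:swap}, average \eqref{eq:swap} over $j'$ with weights $P^\ell_{u,X_{j'}(t)}$. Each weight is at most $K/N$, and by \eqref{eq:lln} their sum is at least $c\bZ/N$. Using $\|r_t\|\le1$, \eqref{eq:lln} and \eqref{eq:xi}, we get
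\[
|r_t(j)|\le C/\bZ+C\alpha(\xi(u)+o(1)).
\]
Propagate $s$ more steps backward. The mean of $\xi$ after $s$ steps of a RW is $o(1)$, by Assumption~\ref{as:net}(c) and \eqref{eq:xi}. With Lemma~\ref{lem:new}(b), this gives $\max_j|r_{t-s}(j)|\le C/\bZ+\alpha/2$ w.o.p.

Set the valuation to zero in the states where this bound fails. The change is negligible in $\E\|\cdot\|$, and the bound now holds in every state. Start with $\alpha=1$ and repeat this $\lceil\log_2N\rceil$ times, which takes fewer than $N$ slots. We conclude that a valuation propagated over at least $N$ slots differs negligibly, in $\E\|\cdot\|$, from one that is bounded by $C/\bZ$ in every state. Consequently, for the valuation in the lemma, w.o.p.\ $|r_t(j)|\le C/\bZ$ and \eqref{eq:swap} holds with $\alpha=C/\bZ$.

\emph{Step 2: projection on the slow modes.} Write $X_j=X_j(t)$ and $G_j=r_t(j)/\omega(X_j)$. The $G_j$ are bounded. By \eqref{eq:harm} and \eqref{eq:enter}, $h=P^{\ell'}h+o(\ln N)$ on $\cB$, where $h$ is extended by zero outside $\cS$. So $|h(u)-h(u')|\le C(d(u,u')+o(1))\ln N$ on $\cB$. Step~1 then gives, for a constant $C_2$,
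\[
|G_j-G_{j'}|\le C_2\big(d(X_j,X_{j'})+\xi(X_j)+\xi(X_{j'})\big)+o(1).
\]
Define $F(v)=\min_j\{G_j+C_2\xi(X_j)+C_2d(X_j,v)\}$. This function is bounded and $C_2$-Lipschitz for $d$, and $F(X_j)=G_j+O(\xi(X_j))+o(1)$.

By \eqref{eq:R}, $R^\ell\le CP^\ell$ entrywise, so $|F-R^\ell F|\le C\xi$. Hence $\langle F,(I-R^\ell)F\rangle_\varpi\le C(\ln N)^{-1/2}$. For an index that is not slow, $1-(1-\gamma_i)^\ell\ge c(\ln N)^{-1/4}$. If $\Pi$ is the projection on $\phi_0,\dots,\phi_k$, it follows that $\|F-\Pi F\|_\varpi=o(1)$. Now write
\[
F-\Pi F=(F-R^\ell F)+R^\ell(F-\Pi F)+(R^\ell-I)\Pi F .
\]
The second term is uniformly $o(1)$ because $R^\ell_{uv}\le C\varpi_v$. So is the third, because $\ell\gamma_i=o(1)$ for slow $i$. Thus $G_j=\Pi F(X_j)+O(\xi(X_j))+o(1)$.

Multiply this identity by $\omega(X_j)\phi_i(X_j)$ and sum over $j$. Applying \eqref{eq:llnw} to $\xi$ and to the products $\phi_i\phi_l$ yields $m^i_t=\langle F,\phi_i\rangle_\varpi+o(1)$, which completes the proof.
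\end{proof}

\subsection{The Slow Modes Vanish}

\begin{lemma}\label{lem:forget}
Let $r_t$ be propagated from a time $T_0\ge t+N^4$. Then w.o.p.
\[
\sum_{j\in\cZ_t}\big|r_t(j)-m^0_t\,\omega(X_j(t))\big|=o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shape}, \eqref{eq:llnw} and \eqref{eq:xi}, it suffices to show that $m^i_t=o(1)$ w.o.p.\ for $1\le i\le k$. We prove this for all $t\le T_0-(k+1-i)N^{7/2}$, by downward induction on $i$.

Fix $i$ and $t$. Put $\gamma=\ell\gamma_i=o(1)$, $J=\lceil\gamma^{-1}\ln N\rceil$ and $t_n=t+n\ell$. Since $(J+2)\ell=O(N^3\ln N)$, Lemma~\ref{lem:shape} and the induction hypothesis apply at $t_0,\dots,t_{J+2}$. Write $m^l_n$ for $m^l_{t_n}$, and write $\E_n$, $\operatorname{Var}_n$, $\operatorname{Cov}_n$ for moments conditional on $\cF_{t_n}$. All estimates hold w.o.p. Negligible errors are $o(\gamma)$, because $\gamma\ge cN^{-3}$.

Fix $1\le n\le J$. For $j\in\cZ_{t_{n+2}}$, let $\Delta_j=\phi_i(Y_j(t_n))-\phi_i(Y_j(t_{n+1}))$. By the definition of propagation,
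\begin{equation}\label{eq:flux}
m^i_n-\E_nm^i_{n+1}=\E_n\sum_jr_{t_{n+2}}(j)\Delta_j .
\end{equation}
In Steps 1 and 2, the originals are the RWs active at time $t_{n-1}$, and all other RWs are called new.

\emph{Step 1: new RWs contribute $o(\gamma)$.} Let $V$ be the sum of the absolute increments of $\phi_i$ between times $t_n$ and $t_{n+1}$ along the paths of all new RWs and of all originals that are copied in $(t_n,t_{n+2}]$. Each new $j$ satisfies $|\Delta_j|\le V$.

By Lemma~\ref{lem:new}(c) and \eqref{eq:grad}, the new RWs contribute at most $CsN^{6\eps}\gamma$ to $\E_{n-1}V$. By Lemma~\ref{lem:new}(a) and \eqref{eq:grad}, the absolute increments along all originals have expected sum at most $Cs\bZ\gamma$. Given its own path, an original is copied in $(t_n,t_{n+2}]$ with probability at most $2\ell N^{3\eps-1}$, by Lemma~\ref{lem:few}(a). There are at most $N^{5\eps}$ new RWs, each with value at most $C/\bZ$ in absolute value. Therefore
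\[
\E_{n-1}\sum_{j\text{ new}}|r_{t_{n+2}}(j)\Delta_j|\le CsN^{5\eps}\big(N^{6\eps}/\bZ+\ell N^{3\eps-1}\big)\gamma=o(\gamma).
\]

\emph{Step 2: the originals.} Consider the conditional expected number of originals that are at $u,v,y$ at times $t_n,t_{n+1},t_{n+2}$. By Lemma~\ref{lem:new}(a) and \eqref{eq:R}, this number multiplied by $\omega(y)$ equals
\begin{equation}\label{eq:three}
(1+o(1))\,\varpi_uR^\ell_{uv}R^\ell_{vy}.
\end{equation}
For slow $l$, put
\[
D^l_n=\sum_{j\text{ original}}\Delta_j\,\omega(X_j(t_{n+2}))\,\phi_l(X_j(t_{n+2})),
\]
where terminated RWs contribute zero. The terms are conditionally independent and of size $O(1/\bZ)$. So \eqref{eq:three} and \eqref{eq:grad} give
\begin{gather}
\E_{n-1}|D^l_n|\le C\gamma,\qquad\operatorname{Var}_{n-1}D^l_n\le C\gamma/\bZ,\label{eq:D}\\
\E_{n-1}D^l_n=\langle(R^\ell-I)\phi_i,R^\ell\phi_l\rangle_\varpi+o(\gamma)=-\gamma\one_{\{l=i\}}+o(\gamma).\notag
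\end{gather}
Insert Lemma~\ref{lem:shape} into \eqref{eq:flux}. Its error terms contribute $o(\gamma)$, by \eqref{eq:three}, \eqref{eq:grad} and $\|R^\ell\xi\|_\infty=o(1)$. Together with Step~1, this gives
\begin{equation}\label{eq:rec}
\E_{n-1}[m^i_n-m^i_{n+1}]=-\gamma\,\E_{n-1}m^i_{n+2}+\sum_{l=0}^k\operatorname{Cov}_{n-1}(m^l_{n+2},D^l_n)+o(\gamma).
\end{equation}
Taking absolute values in \eqref{eq:flux} instead, with any slow $l$ in place of $i$, the same estimates give
\begin{equation}\label{eq:drift}
\E_{n-1}\big|m^l_n-\E_nm^l_{n+1}\big|\le C\ell\gamma_l\qquad(1\le n\le J+1).
\end{equation}
For $l=0$, the left side is exactly zero.

\emph{Step 3: the covariances.} For $l>i$, the induction hypothesis gives $m^l_{n+2}=o(1)$. By \eqref{eq:D}, the covariance is then $o(\gamma)$.

For $l\le i$, we have $\ell\gamma_l\le\gamma$. Sum the identity
\[
(m^l_{n+1}-m^l_n)^2=(m^l_{n+1})^2-(m^l_n)^2-2m^l_n(m^l_{n+1}-m^l_n)
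\]
over $n$, and use \eqref{eq:drift} and $|m^l_n|\le C$. This gives $\sum_{n=0}^{J+1}\E_0(m^l_{n+1}-m^l_n)^2\le C\ln N$, and hence $\sum_{n=1}^J\E_0\operatorname{Var}_{n-1}m^l_{n+2}\le C\ln N$. By Cauchy--Schwarz and \eqref{eq:D},
\[
\sum_{n=1}^J\E_0\big|\operatorname{Cov}_{n-1}(m^l_{n+2},D^l_n)\big|\le C\sqrt{J\gamma/\bZ}\,\sqrt{\ln N}\le\frac{C\ln N}{\sqrt{\bZ}}=o(1).
\]

\emph{Step 4: conclusion.} Let $y_n=\E_0m^i_n$. By \eqref{eq:drift}, $y_{n+2}=y_{n+1}+O(\gamma)$. So \eqref{eq:rec} and Step~3 give
\[
y_n=(1-\gamma)y_{n+1}+o(\gamma)+e_n,\qquad\sum_{n=1}^J|e_n|=o(1).
\]
Iterating, $|y_1|\le C(1-\gamma)^J+o(1)=o(1)$. Finally, the bound $|r_{t_1}(j)|\le C/\bZ$ and Lemma~\ref{lem:new}(a) give
\[
|m^i_0-y_1|\le\frac C{\bZ}\Big(N^{5\eps}+\sum_{j\in\cZ_t}\sum_vQ^\ell_{X_j(t),v}\,|\phi_i(X_j(t))-\phi_i(v)|\Big).
\]
This is $o(1)$ by \eqref{eq:lln} and \eqref{eq:grad}, which completes the induction.
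\end{proof}

\subsection{From Valuations to All Ancestral Paths}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After centering and scaling, we may assume that $\sum_uw_ug(u)=0$ and $|g|\le1$. Fix $\delta\in(0,1/2)$ and $t\le T$. Let $Y$ be the ancestral path of a uniformly chosen RW in $\cZ_t$. Expectations involving $Y$ are taken on the event $Z_t>0$.

Consider times $t=\tau_0>\tau_1>\dots>\tau_p\ge2N^3$, with gaps of at least $N^4$. The number $\E\prod_{a=1}^pg(Y(\tau_a))$ can be computed as follows. Start from the valuation $1/Z_t$. Propagate it to $\tau_1$, multiply by $g$, propagate to $\tau_2$, multiply by $g$, and so on. At the end, take the expected sum of the values.

Suppose that any valuation is propagated from $\tau_{a-1}$ to $\tau_a$ and multiplied by $g$. By Lemma~\ref{lem:forget} and \eqref{eq:llnw}, the sum of its values is then $o(1)$ w.o.p. After propagation to $\tau_{a+1}$, it therefore has $m^0=o(1)$ w.o.p. By Lemma~\ref{lem:forget} again, its norm is at most $\delta^2$ w.o.p. Set it to zero in the exceptional states and divide by $\delta^2$. The result is a valuation, so the argument can be repeated. Each pair of factors gains $\delta^2$, and so does a final unpaired factor. Hence
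\[
\Big|\E\prod_{a=1}^pg(Y(\tau_a))\Big|\le\delta^p+p\,\epsilon_N,
\]
where $\epsilon_N$ is negligible and does not depend on $p$ or on the times.

Now take $p=\lceil C_3\ln N\rceil$ for a constant $C_3$. Expanding the product and applying the last bound to each subset of the times gives
\[
\E\prod_{a=1}^p\big(1\pm\delta g(Y(\tau_a))\big)\le(1+\delta^2)^p+2^pp\,\epsilon_N\le2e^{\delta^2p}.
\]
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, Markov's inequality yields
\[
\Pr\Big(\Big|\frac1p\sum_{a=1}^pg(Y(\tau_a))\Big|\ge3\delta\Big)\le4e^{-\delta^2p}.
\]
W.o.p.\ $Z_t\le N$. So the probability that \emph{some} $j\in\cZ_t$ has such a deviation is at most $4N^{1-\delta^2C_3}$ plus a negligible term.

Take a union bound over $t$ and over all arithmetic progressions in $[2N^3,t-N^4]$ with $p$ terms and difference $N^4$. Any interval of $N^5$ slots in $[0,t]$ is a disjoint union of such progressions, apart from $O(pN^4)=o(N^5)$ slots. Since $C_3$ is arbitrarily large and $\delta$ is arbitrarily small, the theorem follows.
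\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\emph{The multipliers.} Let $u\in\cB$ and $\tau\ge3N^3$. By Lemma~\ref{lem:new}(a,c), w.o.p.\ the number of RWs at $u$ at time $\tau$ has conditional mean $(1+o(1))h(u)/A$ given $\cF_{\tau-\ell}$. By Theorem~\ref{thm:pop}, we may truncate these numbers at $N$. Apply Azuma's inequality to each residue class of $\tau$ modulo $\ell$. For $t\ge N^5$, w.o.p.
\[
c_u(t)=(1+o(1))\frac{h(u)}A+O\big(N\ln N\sqrt{\ell/t}+N^4/t\big)=(1+o(1))\frac{h(u)}A .
\]
By Proposition~\ref{pro:h}, clipping changes \eqref{eq:corr} by $o(1)$. So $a_u(t)=a_u+o(1)$ for $t\ge N^5$, where $a_u=(\ln N/h(u))^2$. For plain RW-SGD, put $a_u=1$.

\emph{Average gradients.} Let $G(u)=a_u\nabla f_u(\bx^\circ)$ on $\cB$ and $G(1)=0$. In both cases $\|\sum_uw_uG(u)\|=O(\sigma/N)$. In the corrected case, this holds because $w_ua_u$ is constant on $\cB$ and of order $1/N$.

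Let $\bar G$ be the average of $G$ along an ancestral path over a window of $W=N^5$ slots. Then $\|\bar G\|^2\le\max_u|\langle G(u),\bar G\rangle|$. Apply Theorem~\ref{thm:main} to the $N$ functions $\langle G(u),G(\cdot)\rangle$, suitably scaled, and to $\one_{\{1\}}$. W.o.p., for every ancestral path and every window $I$ that starts at time $W$ or later,
\begin{equation}\label{eq:avg}
\Big\|\sum_{\tau\in I}a_{Y_j(\tau)}(\tau)\nabla f_{Y_j(\tau)}(\bx^\circ)\Big\|=o(W\sigma).
\end{equation}

\emph{Contraction.} Each update \eqref{eq:sgd} is a contraction with factor at most $1-\eta\mu/4$, and it moves $\bx^\circ$ by at most $\eta\sigma$. Apply the updates of one window to the point $\bx^\circ$. The iterates stay within $W\eta\sigma$ of $\bx^\circ$. By smoothness and \eqref{eq:avg}, the last one is within $o(W\eta\sigma)+LW^2\eta^2\sigma=o(W\eta\sigma)$ of $\bx^\circ$. So along every ancestral path,
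\[
\|\bx_{\tau+W}-\bx^\circ\|\le(1-\eta\mu/4)^W\|\bx_\tau-\bx^\circ\|+o(W\eta\sigma)\qquad(\tau\ge W).
\]
Since $1-(1-\eta\mu/4)^W\ge W\eta\mu/8$, these errors accumulate to $o(\sigma/\mu)$. The first window and the last incomplete window add at most $2W\eta\sigma\le2\sigma/(N\mu)$. \qed

\section{Proof of Proposition~\ref{pro:two}}\label{app:two}

Each row of $P$ is within $O(1/N)$ in $\ell^1$ of the uniform distribution on its own clique. So $P$ has entries $O(1/N)$ and is within $O(1/N)$ of an orthogonal projection in operator norm. Assumption~\ref{as:net} holds with $s=1$. Also $\theta_u=1-O(1/N)$, so a common threshold is allowed by Assumption~\ref{as:par}.

Suppose that $f=Qf+\varphi$ on $\cB$, with $\varphi\ge0$. Let $f_a$ be the mean of $f$ on $\cV_a\cap\cB$. Then $f=f_a+O(\|f\|_\infty/N+\|\varphi\|_\infty)$ on that set. Summing the equation over $\cB$ and over $\cV_2$ gives
\begin{equation}\label{eq:sums}
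\sum_\cB\varphi=\sum_{u\in\cB}P_{u1}f(u)=\Theta(f_1),\qquad\sum_{\cV_2}\varphi=\sum_{(u,v)}P_{uv}\big(f(v)-f(u)\big).
\end{equation}
The last sum is over the matching edges, with $u\in\cV_1$ and $v\in\cV_2$. On these edges $P_{uv}=\Theta(1/N)$.

Take $f=h$ and $\varphi=e^{-h}$. Then $h=h_a+o(1)$ on each clique, and \eqref{eq:sums} becomes
\[
N(e^{-h_1}+e^{-h_2})=\Theta(\ln N),\qquad Ne^{-h_2}=\Theta(M/N)\,(h_2-h_1+o(1)).
\]
The second relation gives $Ne^{-h_2}=O(M\ln N/N)=o(\ln N)$. Hence $h_1=\ln N-\ln\ln N+O(1)$ and $h_2\ge\ln(N^2/M)-\ln\ln N-O(1)$. In particular, $h_2-h_1\to\infty$, so the second relation also gives $h_2\le\ln(N^2/M)+O(1)$. Thus $h_2/h_1\to b$, and the formula for $w(\cV_2)$ follows from \eqref{eq:w}.

Next take $\varphi=1$, so that $\|f\|_\infty=T_\star$. Now \eqref{eq:sums} gives $f_1=O(N)$ and $f_2-f_1=O(N^2/M+T_\star/N)$. Hence $T_\star=O(N^2/M)$. Together with $h_2\le\ln T_\star+1$, this shows that $\beta=b+o(1)$.

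Finally, let $\alpha$ be the leading eigenvalue of $Q$. The Rayleigh quotient of $\one_{\cV_2}$ gives $1-\alpha=O(M/N^2)$. Summing the equation $\nu Q=\alpha\nu$ gives $1-\alpha=\sum_u\nu_uP_{u1}\ge\nu(\cV_1)/N$. Therefore $\nu(\cV_1)=O(M/N)=o(1)$. \qed

\end{document}
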